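# A Short Proof That Averaged Cross-Power Iteration Almost Surely Converges Unless It Blows Up

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neural circuit can measure image motion once it has learned the planes in which that motion rotates its input. Genkin, Lipshutz, Golkar, Teşileanu and Chklovskii proposed learning these planes by cross-power iteration with deflation. Their main theorem says that the averaged differential equations of this algorithm converge to the singular vector pairs of an anti-symmetric matrix. We give a short proof, in which one change of variables makes the equation for each pair linear. If the rank of the matrix is at least twice the number of pairs, then almost every solution that exists for all time converges exponentially to the leading pairs, even when singular values repeat. Existence for all time is tacit in the original argument. It is automatic for one pair started from unit vectors. For two or more pairs it fails with positive probability, so it cannot be dropped.

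## 1 Introduction

Translating or rotating an image approximately rotates its vector of pixel intensities. Commuting rotations share a set of orthogonal invariant planes, and Cohen and Welling [1] showed how to learn these planes from pairs of images. Genkin et al. [3] asked how neurons might do the same. One of their proposals, *cross-power iteration with deflation*, is an online algorithm for the singular value decomposition (SVD) of an anti-symmetric matrix. It is related to Oja's rule [7], to Sanger's generalized Hebbian algorithm [8], and to the cross-coupled rule of Diamantaras and Kung [2].

The convergence theorem of [3, Appendix B] concerns the averaged differential equations of the algorithm, and the argument given there is the only one we know. It expands the weights in left and right singular bases and solves Riccati equations for one family of coordinate ratios. These solutions are used to control a second family of ratios, and the norms are treated separately. The analysis is then repeated for later pairs, with the deflation matrix replaced by its limit.

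Several neighboring flows are well understood. Wyatt and Elfadel [10] and Yan, Helmke and Moore [11] gave solution formulas for Oja's flow, and Tsuzuki and Ohki [9] studied it for general square matrices. Liu and Liu [5] analyzed a deflated flow started from orthonormal vectors. Zhang and Ma [13] extended Sanger's algorithm to complex covariance matrices. These results do not directly cover the present system, in which the relevant matrix is indefinite, each pair deflates two directions, and the initial vectors need not be orthogonal.

Here we write each pair of weights as one complex vector, which turns out to be a scalar multiple of the solution of a *linear* equation. Convergence then follows for the same reason as in the power method. The proof needs no coordinate ratios, no Riccati equations and no separate base case. It accounts for the time dependence of the deflation matrix, and it drops the assumptions of full rank and distinct singular value pairs. It uses only the spectral theorem, Fubini's theorem and elementary facts about differential equations.

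The ingredients are classical. The induction over neurons follows [3; 8], and the rescaling is the one behind the explicit solution of Oja's equation [10; 11]. Multiplying an anti-symmetric matrix by $i$ is standard (see [6]), as is stacking two weight vectors to turn an SVD flow into an Oja flow (see [9, Example 10]). Our one lemma is an elementary variant of Levinson's theorem [4], and we prove it in full. Our contribution is to combine these ideas for the deflated system.

The statement in [3] also needs a correction. With two or more pairs, an open set of unit initial vectors leads to blow-up in finite time. Thus the theorem is false if it is read as also asserting existence for all time. We prove it for almost every initial condition at which the limit $t\to\infty$ makes sense. As in [3], the results concern the averaged equations and not the discrete stochastic iteration.

## 2 Setup

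Let $B$ be a real anti-symmetric $d\times d$ matrix of rank $2r$. List its nonzero singular values as $g_1,g_1,\dots,g_r,g_r$, with $g_1\ge\dots\ge g_r>0$. In [3], $B$ is the average of $x_tx_{t-1}^\top-x_{t-1}x_t^\top$ over consecutive video frames.

The algorithm maintains $k\le r$ pairs of weight vectors $u_j,v_j\in\mathbb R^d$. With a prime denoting $d/dt$, its averaged equations are

$$
\begin{aligned}
u_j'&=(I-D_j)Bv_j-(u_j^\top Bv_j)\,u_j,\\
v_j'&=-(I-D_j)Bu_j-(u_j^\top Bv_j)\,v_j,
\end{aligned}
\qquad
D_j:=\sum_{l<j}\big(u_lu_l^\top+v_lv_l^\top\big).
\tag{1}
$$

These are Eqs. (33)–(34) of [3], since $v^\top Bu=-u^\top Bv$. Note that $D_1=0$ and that no pair is influenced by later pairs. A solution is *global* if it exists for all $t\ge0$. Otherwise it *blows up*, that is, it becomes unbounded in finite time.

We call the initialization *random* if the $2k$ initial vectors are independent and each lies in any fixed affine hyperplane with probability zero. This includes Gaussian vectors, as well as uniformly random unit vectors, which is how we read the initialization in [3]. We say that $f(t)$ converges *exponentially* to $f_\infty$ if $f(t)=f_\infty+O(e^{-ct})$ for some $c>0$. The constants may depend on the solution.

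## 3 Reducing the learning rule to a linear equation

### 3.1 Combining each pair into one complex vector

Define

$$
H:=-iB,\qquad z_j:=(u_j+iv_j)/\sqrt2 .
$$

The matrix $H$ is Hermitian, with $H^2=B^\top B$ and $\bar H=-H$. Its nonzero eigenvalues are therefore $\pm g_1,\dots,\pm g_r$, and complex conjugation takes an eigenvector for $g_j$ to an eigenvector for $-g_j$.

Write $*$ for the conjugate transpose. We have $Hz_j=(Bv_j-iBu_j)/\sqrt2$ and $z_j^*Hz_j=u_j^\top Bv_j$, so Eq. (1) becomes

$$
z_j'=(I-D_j)Hz_j-(z_j^*Hz_j)\,z_j,\qquad
D_j=\sum_{l<j}\big(z_lz_l^*+\bar z_l\bar z_l^{\,*}\big).
\tag{2}
$$

### 3.2 Removing the decay term

The last term in the equation for $z_j$ only rescales it, so an integrating factor removes that term. Set

$$
s(t):=\exp\Big(2\int_0^t z_j^*Hz_j\,d\tau\Big),\qquad y:=\sqrt s\,z_j .
$$

Differentiating gives

$$
y'=(I-D_j)Hy,\qquad s'=2\,y^*Hy,\qquad y(0)=z_j(0),\quad s(0)=1.
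\tag{3}
$$

Given the earlier pairs, the equation for $y$ is linear, and $s$ is obtained from $y$ by integration. Hence Eq. (3) has a unique solution for as long as the earlier pairs exist. Conversely, $y/\sqrt s$ solves Eq. (2) while $s>0$. So, while the earlier pairs exist, $z_j$ exists exactly as long as $s$ stays positive, and

$$
z_j=y/\sqrt s .
\tag{4}
$$

## 4 Convergence to the rotation planes

### 4.1 Finding the dominant direction

Once the earlier pairs converge, the coefficient matrix in Eq. (3) approaches a constant. The following lemma, proved in Appendix A, says that the power method tolerates such a perturbation.

**Lemma 1.** *Let $A$ be a Hermitian $d\times d$ matrix with largest eigenvalue $g$. Let $E(t)$, $t\ge0$, be a continuous matrix function that converges exponentially to zero. For every solution of $y'=(A+E(t))y$, the vector $e^{-gt}y(t)$ converges exponentially to a limit $a$ with $Aa=ga$. The initial values $y(0)$ for which $a=0$ form a proper subspace of $\mathbb C^d$.*

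### 4.2 Finding all planes

Applying the lemma to each pair in turn gives the main theorem, which is proved in Appendix B.

**Theorem 1.** *Let $B$ be real and anti-symmetric with rank at least $2k$, and let the initialization be random. With probability one, if the solution of Eq. (1) is global, then each pair $(u_j,v_j)$ converges exponentially to a limit $(U_j,V_j)$, where $U_1,V_1,\dots,U_k,V_k$ are orthonormal and*

$$
BV_j=g_jU_j,\qquad BU_j=-g_jV_j,\qquad j=1,\dots,k.
\tag{5}
$$

*If $k=1$ and the initial vectors have unit length, the solution is always global.*

In the setting of [3], $d=2k$ and $g_1>\dots>g_k>0$. Then

$$
B=\sum_{j=1}^k g_j\big(U_jV_j^\top-V_jU_j^\top\big)
$$

is an SVD whose $(2j-1)$st pair of singular vectors is $(U_j,V_j)$, as claimed there. This pair spans the eigenspace of $B^\top B$ for $g_j^2$, which is the $j$th rotation plane.

The limiting basis within a plane must depend on the initialization, because $z_j\mapsto e^{i\varphi}z_j$ is a symmetry of Eq. (2). An exceptional null set is also unavoidable, because every unit eigenvector of $H$ is an equilibrium for $z_1$.

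## 5 Blow-up and how to avoid it

This section is not needed for the proof of Theorem 1. Its two propositions are proved in Appendix C.

The argument in [3] asserts that every weight vector keeps unit length. However, Eq. (1) gives

$$
(\|u_j\|^2)'=2(u_j^\top Bv_j)(1-\|u_j\|^2)-2u_j^\top D_jBv_j,
$$

and the last term need not vanish when $j\ge2$. Divergence is known for other Hebbian flows [9; 12], and it occurs here as well.

**Proposition 1.** *Let $k\ge2$, and let $B$ be any real anti-symmetric matrix of rank at least $2k$. The solution of Eq. (1) blows up by time $1/g_1$ for all initial values in a nonempty open subset of the product of the $2k$ unit spheres.*

Thus the restriction to global solutions in Theorem 1 is necessary. Blow-up can be avoided by starting from smaller weights, or by deflating the decay coefficient too.

**Proposition 2.** *Let $B$ be real and anti-symmetric with rank at least $2k$.*

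*(a) Let $j\le k$, and fix a solution for the first $j-1$ pairs that converges as in Theorem 1. For random $(u,v)$, with probability one, the $j$th pair started at $(\varepsilon u,\varepsilon v)$ is global and converges as in Theorem 1 for all sufficiently small $\varepsilon>0$.*

*(b) Replace the coefficient $u_j^\top Bv_j$ in both lines of Eq. (1) by*

$$
\rho_j:=\tfrac12\big(u_j^\top(I-D_j)Bv_j-v_j^\top(I-D_j)Bu_j\big).
$$

*From random unit vectors, the solution of the modified system is global, and with probability one it converges as in Theorem 1.*

## 6 Conclusion

Up to a scalar factor, each pair in averaged cross-power iteration runs a linear power method on a deflated version of the Hermitian matrix $-iB$. The linear equation selects the rotation plane. The scalar factor almost surely either normalizes the weights in the limit or causes blow-up in finite time. This gives a short proof of the convergence theorem of [3] for global solutions, and it shows why that restriction is needed.

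## A Proof of Lemma 1

The vector $x:=e^{-gt}y$ satisfies $x'=(A-gI)x+Ex$. Since $A-gI$ is negative semidefinite, $(\|x\|^2)'\le2\|E\|\,\|x\|^2$. Therefore

$$
\|x(t)\|\le K\|x(T)\|\quad\text{for } t\ge T\ge0,\qquad K:=\exp\int_0^\infty\|E\|\,d\tau .
\tag{6}
$$

In particular, $Ex$ decays exponentially. In an orthonormal eigenbasis of $A$, each coordinate of $x$ thus solves $\xi'=-\delta\xi+f$, where $\delta\ge0$ is the gap between $g$ and the corresponding eigenvalue, and $f$ decays exponentially. The solution

$$
\xi(t)=e^{-\delta t}\xi(0)+\int_0^te^{-\delta(t-\tau)}f(\tau)\,d\tau
$$

converges exponentially, and its limit is zero if $\delta>0$. So $x$ converges exponentially to a vector $a$ with $Aa=ga$.

The limit $a$ depends linearly on $y(0)$, so it remains to find one solution with $a\ne0$. Choose $T$ with $K\int_T^\infty\|E\|\,d\tau<1$, and a unit vector $w$ with $Aw=gw$. Since the equation is linear, it has a solution on $[0,\infty)$ with $x(T)=w$. We have $(w^*x)'=w^*Ex$, so Eq. (6) gives

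$$
|w^*a-1|\le K\int_T^\infty\|E\|\,d\tau<1 .
$$

Hence $a\neq0$. ∎

## B Proof of Theorem 1

We prove the following by induction on $j$, the case $j=0$ being empty:

> With probability one, if $z_1,\dots,z_j$ are global, then they converge exponentially to orthonormal vectors $w_1,\dots,w_j$ with $Hw_l=g_lw_l$.

By independence and Fubini's theorem, it suffices to fix initial values for which the first $j-1$ pairs converge in this way, and to let only $z_j(0)$ be random.

**Deflation.** The matrix $D_j(t)$ is now fixed, and it converges exponentially to

$$
P:=\sum_{l<j}\big(w_lw_l^*+\bar w_l\bar w_l^{\,*}\big).
$$

The $\bar w_l$ are eigenvectors of $H$ with negative eigenvalues, so they are orthogonal to $w_1,\dots,w_{j-1}$. Thus $P$ is an orthogonal projector that commutes with $H$. The matrix $A:=(I-P)H$ is Hermitian, and its spectrum is that of $H$ with $\pm g_1,\dots,\pm g_{j-1}$ replaced by zeros. Its largest eigenvalue is $g:=g_j>0$.

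**Direction.** Apply Lemma 1 to Eq. (3) with $E:=(P-D_j)H$. For some $c\in(0,2g)$,

$$
y(t)=e^{gt}\big(a+O(e^{-ct})\big),\qquad (I-P)Ha=ga .
\tag{7}
$$

Multiplying the second identity by $P$ gives $Pa=0$, and hence $Ha=H(I-P)a=ga$.

Moreover, $a\ne0$ almost surely. Indeed, by the lemma there is a fixed vector $n\ne0$ such that $a=0$ implies $n^*(u_j(0)+iv_j(0))=0$. For each value of $v_j(0)$, the real or the imaginary part of this equation confines $u_j(0)$ to an affine hyperplane.

**Length.** By Eqs. (3) and (7), $s'=e^{2gt}\big(2g\|a\|^2+O(e^{-ct})\big)$. Integrating,

$$
s(t)=e^{2gt}\big(\|a\|^2+O(e^{-ct})\big).
\tag{8}
$$

If $z_j$ is global, Eq. (4) now gives

$$
z_j(t)=\frac{a}{\|a\|}+O(e^{-ct}).
$$

The limit $w_j:=a/\|a\|$ is a unit eigenvector of $H$ for $g_j$. It is orthogonal to $w_1,\dots,w_{j-1}$ because $Pa=0$. This completes the induction.

**Return to real vectors.** Write $w_j=(U_j+iV_j)/\sqrt2$. The real and imaginary parts of $Hw_j=g_jw_j$ are Eq. (5). The vectors $U_j,V_j$ arise from the orthonormal family $w_1,\bar w_1,\dots,w_k,\bar w_k$ by a unitary change of basis, so they are orthonormal.

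Finally, Eq. (2) gives $(\|z_1\|^2)'=2(z_1^*Hz_1)(1-\|z_1\|^2)$. If the first pair starts from unit vectors, then $\|z_1\|=1$ at all times, so that pair is global. ∎

## C Proofs of the results on blow-up

**Proof of Proposition 1.** For unit initial vectors, $z_1$ is global. So Eq. (3) with $j=2$ defines $s(1/g_1)$ as a continuous function of the initial vectors. By Section 3.2, the solution blows up by time $1/g_1$ on the open set where $s(1/g_1)<0$.

To see that this set is nonempty, let $w$ be a unit eigenvector of $H$ for $g_1$. Take $z_1(0)=w$ and $z_2(0)=\bar w$, with arbitrary unit vectors for any remaining pairs. Since $w\perp\bar w$, the real vectors of the first two pairs have unit length. Then $z_1\equiv w$ and $D_2\equiv ww^*+\bar w\bar w^{\,*}$, so $y\equiv\bar w$ and

$$
s(t)=1-2g_1t,\qquad z_2(t)=\frac{\bar w}{\sqrt{1-2g_1t}}\quad\text{for } t<\frac1{2g_1}.
$$

In particular, $s(1/g_1)=-1$. ∎

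**Proof of Proposition 2.** (a) Let $y,s$ solve Eq. (3) with $y(0)=(u+iv)/\sqrt2$. As in Appendix B, $a\ne0$ almost surely. Eq. (8), whose derivation did not require $z_j$ to be global, then shows that $s$ is bounded below. Scaling the initial pair by $\varepsilon$ replaces $a$ by $\varepsilon a$ and $s$ by $1+\varepsilon^2(s-1)$. For small $\varepsilon$ the latter is positive at all times. The pair is then global, and it converges by Eqs. (4), (7) and (8).

(b) We have $\rho_j=\operatorname{Re}\,z_j^*(I-D_j)Hz_j$, and the modified equation is $z_j'=(I-D_j)Hz_j-\rho_jz_j$. Hence $(\|z_j\|^2)'=2\rho_j(1-\|z_j\|^2)$, so $\|z_j\|\equiv1$ and the solution is global. The vector $y:=z_j\exp\int_0^t\rho_j\,d\tau$ solves the linear equation in Eq. (3), and $z_j=y/\|y\|$. The induction of Appendix B now applies without the length step, since Eq. (7) directly gives $z_j=a/\|a\|+O(e^{-ct})$. ∎
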